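\documentclass[twocolumn,amssymb,amsmath,prl,floatfix]{revtex4-1}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\nn}{\langle n\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Phase lag, convergence and chaos in the rate equations\\ of neuronal networks with distributed latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rate equations of the cortical model of Lee, Lopes and Goltsev when the latencies of excitatory and inhibitory neurons have arbitrary distributions with compact support in $(0,\infty)$. We prove that all solutions converge, for all values of the remaining parameters, if and only if there is no frequency at which the inhibitory population lags behind the excitatory one. When such a frequency exists, we find the exact bound on the inhibitory gain that guarantees convergence. Above this bound some networks have periodic orbits, not necessarily stable. In balanced networks of large mean degree, arbitrarily small tuned changes of the latencies make the powers of any number of weak rhythms obey any prescribed Lotka--Volterra system, up to an arbitrarily small error. If the threshold is also tuned, three latencies suffice for a chaotic invariant set.
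\end{abstract}

\maketitle

Many brain rhythms are attributed to a loop in which excitation rises first and inhibition follows \cite{WC,BW}. In the cortical model of Lee, Lopes and Goltsev \cite{LLG,LLMG}, this timing is described by one number, the ratio $\alpha$ of the excitatory latency to the inhibitory latency. For their parameters, shot noise induces sustained oscillations when $\alpha$ is below about $0.8$, and the network then resembles the two-variable Morris--Lecar neuron. They also remark that cortical latencies range from 6 to 100 ms. This spread is far larger than the difference that separates their phases. What replaces $\alpha$ when every neuron has its own latency? Does the network still behave like a neuron with two variables?

Phase lags are known to determine the linear onset of network oscillations \cite{BW,LB}. Linear analysis does not in general exclude oscillations of large amplitude, as the counterexamples to Kalman's conjecture show \cite{BL}. Global results based on diagonal stability allow heterogeneous time constants \cite{FT,GSC}, but they are only sufficient, and they exclude networks in which excitation alone is unstable. The frequency criterion of Zames and Falb \cite{ZF} treats a monotone function of one linear combination of the activities. The cortical model is not of this form, because the activities control both the mean and the variance of the input.

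Here we show that, for the rate equations of the cortical model, a linear condition on phase lags decides global convergence exactly, if the other parameters are left free (Theorem 1). No bound on the excitatory gain is needed. The main tool is Loewner's theorem on curves of non-negative circulation \cite{Loewner,AT}, which we apply to the inverse of the neuronal response function. The orientation of input--output curves was used to prove convergence by Angeli \cite{Angeli}. We then show that suitably tuned balanced networks of large degree are very far from planar systems (Theorems 2 and 3). Realization theorems of this kind are known for delay equations in which the nonlinearity can be chosen \cite{FM,CL}. In our case it is fixed by the model.

\emph{Model.} As in Ref.~\cite{LLG}, the network is a directed classical random graph with mean degree $c$. The fractions of excitatory and inhibitory neurons are $g_e$ and $g_i$. Within the integration time $\tau$, an active neuron delivers a spike to a given target with a fixed probability $\tau f$. We write $\tilde c=c\tau f$ and $c_a=g_a\tilde c>0$ for $a=e,i$. A neuron that receives $k$ excitatory, $l$ inhibitory and $\xi$ noise spikes has input
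\[
V=\xi+k-Jl .
\]
The law of $\xi$ is $G(\xi)\propto\exp[-(\xi-\nn)^2/2\sigma^2]$ on $\xi=0,1,\dots$. The neuron is updated at rate $\mu$, the reciprocal of its latency. It becomes active if $V\ge\Omega$ and inactive otherwise. Both $J$ and $\Omega$ are positive integers. By the \emph{balanced network} we mean the choice $J=3$, $g_i=1/4$ of Ref.~\cite{LLG}.

We make one change. The rate of each neuron of type $a$ is drawn, independently of the graph, from a probability distribution $\nu_a$ supported in $[\mu_-,\mu_+]\subset(0,\infty)$. The original model is $\nu_e=\delta_1$, $\nu_i=\delta_\alpha$.

\emph{Rate equations.} Let $x_a(\mu,t)\in[0,1]$ be the active fraction among neurons of type $a$ and rate $\mu$. We take it to be continuous in $\mu$ on the support of $\nu_a$. The input statistics depend on neither $a$ nor $\mu$, so the equations of Ref.~\cite{LLG}, without external fields, become
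\begin{equation}
\begin{gathered}
\dot x_a(\mu,t)=\mu\,[u(t)-x_a(\mu,t)],\\
u=\Psi(\rho_e,\rho_i),\qquad \rho_a=\int x_a\,d\nu_a .
\end{gathered}
\label{rate}
\end{equation}
Here $\Psi=H(\Omega)$ and $H(m)=\Pr(V\ge m)$, where $\xi,k,l$ are independent and $k,l$ are Poisson with means $c_e\rho_e$, $c_i\rho_i$. All our results concern Eqs.~(\ref{rate}), which describe the infinite network.

Differentiating the Poisson weights gives
\begin{equation}
\begin{aligned}
\partial H(m)/\partial\rho_e&=c_e[H(m-1)-H(m)],\\
\partial H(m)/\partial\rho_i&=c_i[H(m+J)-H(m)].
\end{aligned}
\label{diff}
\end{equation}
The function $\Psi$ is analytic and positive. Also $\partial\Psi/\partial\rho_i<0$, since $\Pr(V=\Omega)>0$. The maximal inhibitory gain is
\[
B=\max_{[0,1]^2}|\partial\Psi/\partial\rho_i| .
\]

\emph{Steady states and phase lags.} The steady states are $x_a\equiv\rho$ with $\rho=\Psi(\rho,\rho)$, whatever the latencies. Population $a$ responds to the drive $u$ with the transfer function
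\[
K_a(\lambda)=\int\frac{\mu\,d\nu_a}{\lambda+\mu},\qquad K_a(\ii\omega)=|K_a|e^{-\ii\phi_a(\omega)} .
\]
The phase lag $\phi_a$ lies in $(0,\pi/2)$ for $\omega>0$. Let $b_e=\partial\Psi/\partial\rho_e$ and $b_i=-\partial\Psi/\partial\rho_i$ be the gains at a steady state. Every zero of
\begin{equation}
\Delta(\lambda)=1-b_eK_e(\lambda)+b_iK_i(\lambda)
\label{char}
\end{equation}
with $\Re\lambda\ge0$ is an eigenvalue, with eigenfunction $\mu/(\lambda+\mu)$.

Evaluating $K_a$ at $\ii\omega$, we define
\begin{equation}
\beta(\omega)=\frac{\Im(K_i\overline{K_e})}{\Im K_e}
=|K_i|\,\frac{\sin(\phi_i-\phi_e)}{\sin\phi_e}
\label{beta}
\end{equation}
and $\beta_*=\sup_{\omega>0}\beta(\omega)$. Let $m_a(\omega)$ be the mean of $\mu$ under $\nu_a$ reweighted by $\mu/(\mu^2+\omega^2)$. Then $\tan\phi_a=\omega/m_a$ and
\[
\beta(\omega)=[m_e(\omega)-m_i(\omega)]\int\frac{\mu\,d\nu_i}{\mu^2+\omega^2}.
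\]
Thus $\beta$ is real analytic and bounded, and it vanishes at infinity. In particular $0\le\beta_*<\infty$.

\emph{The criterion.} The number $\beta_*$ depends only on the latencies, and it is the quantity that replaces $\alpha$.

\textbf{Theorem 1.} Fix $\nu_e$, $\nu_i$ and $J$.

(a) If $B\beta_*<1$, every solution of Eqs.~(\ref{rate}) converges to a steady state, uniformly in $\mu$.

(b) For every $B'$ with $B'\beta_*>1$, there are parameters $c_e,c_i,\Omega,\nn,\sigma$ for which $B<B'$ and Eqs.~(\ref{rate}) have a nonconstant periodic solution.

(c) Suppose that $K_e(s)>K_i(s)$ for some real $s>0$. Then the balanced network, with $\Omega,\nn,\sigma$ fixed and $c$ large enough, has exactly one steady state, and this state is linearly unstable.

By (a) and (b), all solutions converge for all parameter values if and only if
\begin{equation}
\phi_i(\omega)\le\phi_e(\omega)\quad\text{for all }\omega>0 .
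\label{crit}
\end{equation}
Part (b) makes no claim about stability. Part (c) gives a condition under which the network has no stable state of rest.

In the original model, $\beta=\alpha(1-\alpha)/(\alpha^2+\omega^2)$. Hence all solutions converge when $\alpha>B/(1+B)$, and Eq.~(\ref{crit}) reads $\alpha\ge1$. In general, Eq.~(\ref{crit}) says that $m_i\ge m_e$. This holds, for example, if $d\nu_i/d\nu_e$ is nondecreasing in $\mu$.

Raising $\omega$ shifts weight towards larger rates, so $m_a$ is nondecreasing, with limits $1/\langle\mu^{-1}\rangle_a$ and $\langle\mu^2\rangle_a/\langle\mu\rangle_a$. The two kinds of heterogeneity therefore act differently. If all excitatory neurons have rate $\mu_e$, the criterion is $\langle\mu^{-1}\rangle_i\le1/\mu_e$, a comparison of mean latencies. If all inhibitory neurons have rate $\mu_i$, it is $\mu_i\ge\langle\mu^2\rangle_e/\langle\mu\rangle_e$, which a few fast excitatory neurons can violate.

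For instance, let all inhibitory latencies be 20 ms, and let the excitatory latencies be 6 and 100 ms in equal numbers. The mean latencies give $\alpha=2.65$, which would guarantee convergence in the original model. However, $\langle\mu\rangle_e>\langle\mu\rangle_i$, so part (c) applies with large $s$.

\emph{Circulation inequality.} The periodic response of a neuron to a periodic drive $u$ is $\int_0^\infty\mu e^{-\mu s}u(t-s)\,ds$. We denote its average over $\nu_a$ by $K_au$. The following is an integrated form of Loewner's theorem \cite{Loewner}. We include a proof, which follows his induction \cite{AT}. A related construction gives Lyapunov functions for tridiagonal systems \cite{FG}.

\textbf{Lemma 1.} Let $u$ be periodic and piecewise continuous, with values in $[0,1]$, and let $\rho=K_eu$. If $g(r,u)$ is continuous on $[0,1]^2$ and nondecreasing in $u$, then over one period
\[
\oint g(\rho,u)\,\dot\rho\,dt\ge0 .
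\]

\emph{Proof.} Extend $g$ to the plane by projecting each argument onto $[0,1]$, and mollify. This reduces the claim to smooth $g$ on $\mathbb R^2$. The periodic response and its time derivative are continuous in $\mu$, uniformly in $t$, so we may also assume that $\nu_e$ has finite support.

We prove the inequality by induction on $n$, for all bounded drives and all transfer functions $K=\sum_{m=1}^np_m/(\lambda+\mu_m)$ with $p_m>0$ and distinct $\mu_m>0$. For $n=0$ the response vanishes. For $n\ge1$, the function $K$ has $n-1$ zeros, one between each pair of consecutive poles, and $K'<0$ at each of them. Therefore
\[
1/K(\lambda)=\theta\lambda+\kappa-K_1(\lambda),\qquad\theta>0,
\]
where $\kappa$ is real and $K_1$ has the same form as $K$, with $n-1$ terms. Comparing Fourier coefficients gives $u=\theta\dot\rho+\kappa\rho-y$ with $y=K_1\rho$. By monotonicity,
\[
g(\rho,u)\dot\rho\ge g(\rho,\kappa\rho-y)\dot\rho
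=\frac{d}{dt}P(\rho,y)+g_1(y,\rho)\dot y ,
\]
where
\begin{align*}
P(r,y)&=\int_0^rg(s,\kappa s-y)\,ds,\\
g_1(y,r)&=\int_0^r(\partial_ug)(s,\kappa s-y)\,ds .
\end{align*}
The function $g_1$ is smooth and nondecreasing in $r$. Integrate over a period, and apply the induction hypothesis to the drive $\rho$ and its response $y$. \done

\emph{Convergence.} We now prove Theorem 1(a). Extend $\Psi$ continuously to $\rho_i\in\mathbb R$, with slope $-B$ outside $[0,1]$. Let $\rho_i=R(\rho_e,u)$ be the solution of $u=\Psi(\rho_e,\rho_i)$. Since $\partial\Psi/\partial\rho_i$ is bounded away from zero, $R$ is Lipschitz. Its slope in $u$ is at most $-1/B$, so
\[
g(r,u)=-u-BR(r,u)
\]
is nondecreasing in $u$.

Take any solution and any $T>0$. Extend $u|_{[0,T)}$ periodically, and mark the periodic responses to this drive by a tilde. On $[0,T]$ we have $|\tilde x-x_a|\le e^{-\mu_-t}$. Since $R(\rho_e,u)=\rho_i$, it follows that $R(\tilde\rho_e,u)-\tilde\rho_i=O(e^{-\mu_-t})$. Moreover $|\dot{\tilde\rho}_e|\le\mu_+$. Lemma 1 therefore gives
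\begin{equation}
\int_0^T(u+B\tilde\rho_i)\,\dot{\tilde\rho}_e\,dt\le C,
\label{area}
\end{equation}
with $C$ independent of $T$.

Let $u_n$ be the Fourier coefficients of the drive. Put $\omega_n=2\pi n/T$ and
\[
Q_n=-T\omega_n\Im K_e(\ii\omega_n)\,|u_n|^2\ge0 .
\]
By Parseval's identity and Eq.~(\ref{beta}), the left side of Eq.~(\ref{area}) equals
\[
\sum_{n\ne0}[1-B\beta(|\omega_n|)]Q_n\ \ge\ (1-B\beta_*)\sum_nQ_n .
\]
Since $\tilde x\dot{\tilde x}$ integrates to zero,
\[
\sum_nQ_n=\int_0^T\!u\,\dot{\tilde\rho}_e\,dt=\int\!d\nu_e\int_0^T\!\mu\,(u-\tilde x)^2dt .
\]
Replace $\tilde x$ by $x_e$ and let $T\to\infty$. We obtain $\int d\nu_e\int_0^\infty(u-x_e)^2dt<\infty$.

Choose $\mu'$ for which $v=x_e(\mu',\cdot)$ satisfies $u-v\in L^2$. This difference is Lipschitz in $t$, so it tends to zero. Every other component obeys
\[
\frac{d}{dt}(x_a-v)=-\mu(x_a-v)+(\mu-\mu')(u-v).
\]
Hence $x_a-v\to0$ uniformly, and $\Psi(v,v)-v\to0$. The limit set of $v$ is thus a connected set of zeros of $\Psi(\rho,\rho)-\rho$. This analytic function is positive at $\rho=0$, so its zeros are isolated and $v$ converges. \done

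The proof uses only that $\Psi:[0,1]^2\to[0,1]$ is $C^1$, that $\partial\Psi/\partial\rho_i<0$, and that the steady states are isolated. It applies to any other response function with these properties.

\emph{Gaussian limits.} The remaining proofs use two limits of $\Psi$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\textbf{Lemma 2.} The following limits hold locally uniformly, together with all derivatives in the indicated variables.

(a) Let $\Omega=\sigma^2$, $\nn=\sigma^2+h\sigma$, $c_e=A_e\sigma$ and $c_i=A_i\sigma/J$. As the integer $\sigma$ tends to infinity,
\[
\Psi\to\Phi(h+A_e\rho_e-A_i\rho_i)
\]
in the variables $\rho_a\ge0$, $A_a>0$.

(b) In the balanced network, fix $\nn$ and $\sigma$. Let $\tilde c\to\infty$ with $\Omega/\sqrt{3\pi\tilde c}\to-h$, and put $\epsilon=4\sqrt{\pi/(3\tilde c)}$. Then
\[
\Psi(x+\epsilon y_e,x+\epsilon y_i)\to\Phi\big(\sqrt{\pi/x}\,(h+y_e-y_i)\big)
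\]
in the variables $x>0$, $y_a\in\mathbb R$.

\emph{Proof.} In (a), $(\xi-\nn)/\sigma$ is asymptotically standard normal, while $k/\sigma$ and $l/\sigma$ concentrate. In (b), $V-\Omega$ has mean $\sqrt{3\pi\tilde c}\,(h+y_e-y_i+o(1))$ and variance $3\tilde cx(1+o(1))$, and the central limit theorem applies. This proves pointwise convergence. By the Arzel\`a--Ascoli theorem, it remains to bound all derivatives.

In (a), Eq.~(\ref{diff}) shows that a derivative in $A_a\rho_a$ acts on $H$ as a first difference multiplied by $O(\sigma)$. The differences of $G$ of order $r-1$ are $O(\sigma^{-r})$, the cutoff at $\xi=0$ being exponentially small. By convolution, the differences of $H$ of order $r$ are $O(\sigma^{-r})$.

In (b), a derivative in $y_a$ is a first difference multiplied by $O(\tilde c^{1/2})$. The derivative in $x$ is
\[
\tfrac14\tilde c\,[3H(m-1)+H(m+3)-4H(m)],
\]
which is $\tilde c$ times a fixed combination of second differences. By Fourier inversion, the differences of $H$ of order $r\ge1$ are at most
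\[
\int_{-\pi}^{\pi}|\theta|^{r-1}e^{-c_e\rho_e(1-\cos\theta)}d\theta=O(\tilde c^{-r/2}).
\]
In both cases all derivatives are therefore bounded. \done

\emph{Hopf bifurcation.} We prove Theorem 1(b). The set where $\beta(\omega)>1/B'$ is open and nonempty. For $\omega$ in this set, the positive gains
\[
b_e^\omega=\frac{\sin\phi_i}{|K_e|\sin(\phi_i-\phi_e)},\qquad b_i^\omega=\frac1{\beta(\omega)}
\]
give $\Delta(\ii\omega)=0$. We claim that, for all but countably many such $\omega$, they also give $\Delta(\ii n\omega)\ne0$ for $n=0,2,3,\dots$.

Suppose that $\Delta(\ii n\omega)=0$ with $n\ge2$. Multiplying by $\overline{K_e(\ii n\omega)}$ and taking imaginary parts gives $\beta(n\omega)=\beta(\omega)$. This cannot hold identically, since $\beta\not\equiv0$ and $\beta(\infty)=0$. Its solutions are therefore isolated.

If $\Delta(0)=0$, then $Z=(K_e-K_i)/(1-K_e)$ takes the real value $1/b_i^\omega$ at $\ii\omega$. In the closed right half-plane, $1-K_e$ vanishes only at $0$, where its simple zero is cancelled by the numerator. So $Z$ is analytic there, and it tends to zero at infinity. If $Z$ were real on the whole imaginary axis, the maximum principle would give $Z\equiv0$ and hence $\beta\equiv0$. These frequencies are therefore isolated too, and the claim follows.

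Fix a nonexceptional $\omega$. In Lemma 2(a), put $A^0=\sqrt{2\pi}\,b^\omega$ and $h=(A_i^0-A_e^0)/2$. At $A=A^0$, the limiting equations have the steady state $\rho=1/2$ with gains $b^\omega$. Since $\Delta(0)\ne0$, it continues to a branch $\rho(A)$. Since $\varphi'(0)=0$, the derivative of the gains with respect to $A$ is $(2\pi)^{-1/2}$ times the identity at $A^0$.

By Lemma 2(a), the true network has a nearby branch when $\sigma$ is large. Its gains equal $b^\omega$ at some $A^\sigma\to A^0$, and they are local coordinates there. Also $B\to b_i^\omega<B'$. Fix such a $\sigma$.

Solutions of period $2\pi/\omega$ correspond to continuous periodic solutions of $u=\Psi(K_eu,K_iu)$. Substitute
\[
u=\rho(A)+s(\cos\omega t+v),
\]
where $v$ has no first harmonic, and divide by $s$. The resulting equation is smooth in $(s,v,A)$, and it holds at $(0,0,A^\sigma)$.

Its derivative in $v$ is $1-b_e^\omega K_e+b_i^\omega K_i$, acting on functions without first harmonic. This is an injective compact perturbation of the identity, so it is invertible. The derivatives in the two gains are $-K_e\cos\omega t$ and $K_i\cos\omega t$. They span the first harmonics, because $\phi_e\ne\phi_i$. The implicit function theorem gives a nonconstant periodic solution for every small $s\ne0$. \done

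We next prove part (c). We have $\Psi(\rho,\rho)=\psi(\tilde c\rho)$, where $\psi$ is independent of $c$, continuous and positive, and tends to $1/2$ at infinity. Every steady state therefore satisfies $\rho\ge\inf\psi>0$. On this range, Lemma 2(b) with $h=0$ gives $\Psi(\rho,\rho)\to1/2$ in $C^1$. So the steady state is unique for large $c$, with $b_e-b_i\to0$ and $\epsilon b_i\to1$. Then
\[
\Delta(s)=1-(b_e-b_i)K_e(s)-b_i[K_e(s)-K_i(s)]<0 .
\]
Since $\Delta(+\infty)=1$, there is a positive eigenvalue. \done

\emph{Competing rhythms.} If all latencies are equal, $\rho_e-\rho_i$ decays and the dynamics reduces to one equation. Arbitrarily close to this case, the network can carry any number of rhythms with arbitrary interactions between their powers.

\textbf{Theorem 2.} In the balanced network, fix $\Omega,\nn,\sigma$. Choose any $d\ge1$, rationally independent $\omega_1,\dots,\omega_d>0$, a vector $r\in\mathbb R^d$, a real $d\times d$ matrix $M$, a radius $R_0>0$ and a tolerance $0<\delta<1$. There is $\eta\in(0,\delta)$ such that the following holds for all large $c$. For some finitely supported $\nu_e,\nu_i$ on $[1-\delta,1+\delta]$, each with mass at least $1-\delta$ at $\mu=1$, Eqs.~(\ref{rate}) have a locally invariant, locally exponentially attracting manifold. It has coordinates $z\in\mathbb C^d$, $|z|<R_0$, in which
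\begin{equation}
\dot z_j=\ii\omega_jz_j+\eta z_j\Big(r_j+\sum_lC_{jl}|z_l|^2\Big)+\eta e_j(z),
\label{amp}
\end{equation}
where $\Re C=M$ and $\|e\|_{C^1}<\delta$. On this manifold,
\[
\Big|\rho_e-\tfrac12-\sqrt\eta\sum_j\Re z_j\Big|<\delta\sqrt\eta .
\]

In the slow time $2\eta t$, the powers $E_j=|z_j|^2$ thus obey the Lotka--Volterra system $E_j'=E_j(r_j+\sum_lM_{jl}E_l)$, with an error of at most $R_0\delta$, for as long as $|z|<R_0$. We do not estimate how large $c$ must be. The proof needs an interpolation lemma.

\textbf{Lemma 3.} Prescribe a positive value at $0$ and nonzero complex values at $p$ distinct points of the positive imaginary axis. For any open interval $I\subset(0,\infty)$, these values are attained by a finite product
\[
S(\lambda)=\prod_m\frac{\lambda+s_m}{\lambda+\mu_m},
\]
with all $s_m,\mu_m\in I$ and the $\mu_m$ distinct.

\emph{Proof.} For $s\in I^{2p+1}$, let $\Lambda(s)\in\mathbb R\times\mathbb C^p$ list the values of $\sum_m\log(\lambda+s_m)$ at the given points. Its derivative is invertible at any $s^0$ with distinct coordinates. Indeed, a real kernel vector $v$ gives a function $\sum_mv_m/(\lambda+s^0_m)$ with $2p+1$ zeros, counting conjugates. Its numerator has degree at most $2p$, so $v=0$.

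Let $Y$ be a vector of logarithms of the prescribed values, and let $\ell$ be a large integer. For every vector $\mu$ near $s^0$, we can solve $\Lambda(s)=\Lambda(\mu)+Y/\ell$. Choose $\ell$ such vectors $\mu$ with no repeated coordinate, and multiply the corresponding factors. \done

\emph{Proof of Theorem 2.} Take distinct rates $\mu_0=1,\mu_1,\dots,\mu_n$ and real numbers $w_m$, with positive and negative parts $w_m^\pm$. Put
\begin{equation}
\begin{aligned}
\nu_e&=\delta_1+\epsilon\sum_{m\ge1}w_m^+(\delta_{\mu_m}-\delta_1),\\
\nu_i&=\delta_1+\epsilon\sum_{m\ge1}w_m^-(\delta_{\mu_m}-\delta_1),
\end{aligned}
\label{nu}
\end{equation}
discarding any rate with $w_m=0$. These are probability distributions for large $c$, and their mass at $1$ tends to one.

The variable $[x_e(1,t)-x_i(1,t)]/\epsilon$ decays as $e^{-t}$. It only adds a stable direction, so we work on the invariant subspace where it vanishes. By Lemma 2(b), the vector field converges, locally with all derivatives, to
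\begin{equation}
\begin{gathered}
\dot x_m=\mu_m(u-x_m),\qquad m=0,\dots,n,\\
\Gamma(u,x_0)=h+\sum_{m\ge1}w_m(x_m-x_0),
\end{gathered}
\label{limit}
\end{equation}
where $\Gamma(u,x)=\sqrt{x/\pi}\,\Phi^{-1}(u)$. Here $h=0$, because $\Omega$ is fixed.

Put $U=u-1/2$, $X=x_0-1/2$, $D=d/dt$ and $\chi(\lambda)=1/(1+\lambda)$. Expanding $\Gamma$ gives $X=\chi(D)U$ and
\begin{equation}
\Delta(D)U=-UX+\tfrac12UX^2-\tfrac\pi3U^3+\cdots,
\label{expand}
\end{equation}
where now
\[
\Delta(\lambda)=1-\sum_{m\ge1}w_m\Big[\frac{\mu_m}{\lambda+\mu_m}-\chi(\lambda)\Big].
\]
By partial fractions, $\Delta$ can be any real rational function with at most simple poles, all among $-\mu_0,\dots,-\mu_n$, and with $\Delta(0)=\Delta(\infty)=1$. The Jacobian at $x_m\equiv1/2$ has characteristic polynomial $\Delta(\lambda)\prod_m(\lambda+\mu_m)$. We choose
\[
\Delta(\lambda)=S(\lambda)\,\frac{\prod_{j=1}^d(\lambda^2-2\eta r_j\lambda+\omega_j^2)}{\prod_{m=0}^{2d-1}(\lambda+\mu_m)},
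\]
with $\mu_1,\dots,\mu_{2d-1}\in(1-\delta,1)$ and with $S$ from Lemma 3 for $I=(1,1+\delta)$. There are then $d$ pairs of eigenvalues $\eta r_j\pm\ii\omega_j+O(\eta^2)$. All other eigenvalues are negative and independent of $\eta$.

First let $\eta=0$. The frequencies $\omega_j$, $\omega_j+\omega_l$ for $j\le l$, and $|\omega_j-\omega_l|$ for $j<l$ are all distinct. Lemma 3 therefore lets us prescribe
\begin{gather*}
\Delta(0)=\Delta(\ii\omega_j-\ii\omega_l)=1,\qquad\Delta'(\ii\omega_j)=e^{-\ii\theta_j},\\
\Delta(\ii\omega_j+\ii\omega_l)=1/t_{jl},
\end{gather*}
with arbitrary angles $\theta_j$ and arbitrary nonzero complex numbers $t_{jl}=t_{lj}$. The condition $\Delta(0)=1$ then holds for every $\eta$.

On the center manifold, the nonresonant normal form \cite{Kuz} is
\[
\dot\zeta_j=\ii\omega_j\zeta_j+\zeta_j\sum_lL_{jl}|\zeta_l|^2+O(|\zeta|^4).
\]
We normalize it by $U=\sum_j(\zeta_j+\bar\zeta_j)+O(|\zeta|^2)$. Equation (\ref{expand}) is an identity between Taylor polynomials in $\zeta,\bar\zeta$, on which every $D+\mu_m$ is invertible.

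Write $\chi_j=\chi(\ii\omega_j)$, and let $\kappa_{jl}=1$ for $j\ne l$ and $\kappa_{jj}=1/2$. At second order, the coefficient of $\zeta_j\zeta_l$ in $U$ is $-\kappa_{jl}(\chi_j+\chi_l)t_{jl}$. The coefficient of $\zeta_j\bar\zeta_l$ is $-(\chi_j+\bar\chi_l)$.

At third order, consider the monomial $\zeta_j\zeta_l\bar\zeta_l$. Since $\Delta(\ii\omega_j)=0$, its coefficient on the left side of Eq.~(\ref{expand}) is $\Delta'(\ii\omega_j)L_{jl}$. On the right side, the only terms that involve our choices come from multiplying $\zeta_j\zeta_l$ by $\bar\zeta_l$ in $-UX$. Hence
\begin{gather*}
L_{jl}=e^{\ii\theta_j}(L^0_{jl}+\gamma_{jl}t_{jl}),\\
\gamma_{jl}=\kappa_{jl}(\chi_j+\chi_l)\,[\chi(\ii\omega_j+\ii\omega_l)+\bar\chi_l],
\end{gather*}
where $L^0_{jl}$ depends only on the frequencies. Each factor of $\gamma_{jl}$ has positive real part, so $\gamma_{jl}\ne0$.

For generic angles, $e^{\ii\theta_j}\gamma_{jl}$ and $e^{\ii\theta_l}\gamma_{lj}$ are linearly independent over $\mathbb R$ whenever $j\ne l$. The single complex number $t_{jl}$ then controls $\Re L_{jl}$ and $\Re L_{lj}$ independently, and $t_{jj}$ controls $L_{jj}$. We choose them so that $\Re L_{jl}=4|\chi_l|^2M_{jl}$. If some $t_{jl}$ vanishes, we move it slightly and absorb the change in $e$.

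Now restore $\eta$. The reduced equation acquires the term $\eta r_j\zeta_j$, and its remainder is $O(\eta^2|\zeta|+\eta|\zeta|^2+|\zeta|^4)$. Put $z_j=2\chi_j\zeta_j/\sqrt\eta$. This gives Eq.~(\ref{amp}), in which the remainder contributes $O(\sqrt\eta)$ to $\|e\|_{C^1}$. It also gives $X=\sqrt\eta\sum_j\Re z_j+O(\eta)$.

Fix a small $\eta$. After the usual cutoff, the center manifold is normally attracting, and it varies continuously in $C^2$ under $C^3$-small changes of the vector field \cite{Fen}. By Lemma 2(b) and $\rho_e=x_0+O(\epsilon)$, the estimates hold for the true network when $c$ is large. \done

\emph{Chaos.} With only two distinct rates, every compact invariant set of Eqs.~(\ref{rate}) lies in a plane, so there is no horseshoe. One more rate is enough.

\textbf{Theorem 3.} In the balanced network, fix $\nn$, $\sigma$ and any three distinct rates. For all large $c$, there are a threshold $\Omega$ of order $\sqrt c$ and distributions $\nu_e,\nu_i$ on these rates for which Eqs.~(\ref{rate}) have a suspended hyperbolic horseshoe.

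We use the theorem of Ib\'a\~nez and Rodr\'iguez on generic unfoldings of a triple zero eigenvalue \cite{IR,BIR}. Let $\dddot v=F(v,\dot v,\ddot v;p)$ be smooth, with $p\in\mathbb R^3$. Suppose that the map
\begin{equation}
(v,p)\mapsto(F,F_v,F_{\dot v},F_{\ddot v})(v,0,0;p)
\label{jet}
\end{equation}
vanishes and is a local diffeomorphism at a point where $F_{vv}\ne0$ and $F_{v\dot v}\ne0$. Then Shilnikov homoclinic orbits occur at parameter values arbitrarily close to that point. Such orbits are accompanied by suspended hyperbolic horseshoes \cite{Shil}.

\emph{Proof.} Scale time so that the largest rate is $\mu_0=1$, and use Eqs.~(\ref{nu}) and (\ref{limit}) with $n=2$. The formula $x_m=\prod_{l\ne m}(1+D/\mu_l)\,v$ defines an invertible linear change of variables from $(v,\dot v,\ddot v)$ to $x$. It gives
\begin{align*}
u&=v+q_1\dot v+q_2\ddot v+q_3\dddot v,\\
x_0&=v+(q_1-1)\dot v+q_3\ddot v,
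\end{align*}
where the $q_j$ are the elementary symmetric functions of the three latencies. In particular, $q_1>3$. Equation (\ref{limit}) becomes
\[
\Gamma(u,x_0)=h+p_1\dot v+p_2\ddot v ,
\]
where $(p_1,p_2)$ is an invertible linear function of $(w_1,w_2)$. Solving for $\dddot v$ defines $F$, with $p=(h,p_1,p_2)$.

The function $\gamma(\rho)=\Gamma(\rho,\rho)$ is negative on $(0,1/2)$ and tends to zero at both ends. Let $\rho_c$ be a minimum point, and put $y=\Phi^{-1}(\rho_c)<0$. The equation $\gamma'=0$ reads $2\Phi(y)=|y|\varphi(y)$. Since $\Phi(y)<\varphi(y)/|y|$, we have $y^2<2$. Differentiation gives, at this point,
\[
\gamma''=(3-y^2)\,a_0,\qquad\Gamma_{ux}+\Gamma_{xx}=2a_0,
\]
where $a_0=|y|/(4\sqrt\pi\rho_c^{3/2})$.

Take $v=\rho_c$ and $h=\gamma(\rho_c)<0$, and choose $p_1,p_2$ to cancel the terms linear in $\dot v,\ddot v$. Then the map (\ref{jet}) vanishes, and
\begin{align*}
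-q_3\Gamma_uF_{vv}&=(3-y^2)\,a_0>0,\\
-q_3\Gamma_uF_{v\dot v}&=[q_1(3-y^2)-2]\,a_0>0 .
\end{align*}
The first two components of (\ref{jet}) do not depend on $p_1,p_2$. Their Jacobian in $(v,h)$ is $-F_hF_{vv}\ne0$. The derivative of the last two components in $(p_1,p_2)$ is $(q_3\Gamma_u)^{-1}$ times the identity. So (\ref{jet}) is a local diffeomorphism.

The limiting system therefore has a horseshoe for some $w_1,w_2$ and some $h<0$. Put $\Omega=\lceil-h\sqrt{3\pi\tilde c}\,\rceil$. Hyperbolic horseshoes persist under $C^1$-small perturbations, so Lemma 2(b) completes the proof. \done

To conclude, when latencies are distributed, the parameter $\alpha$ is replaced by a comparison of two phase lags at all frequencies. If inhibition never lags, no choice of connectivity, threshold or shot noise can keep a solution of the rate equations from converging. If it lags at some frequency, the inhibitory gain $1/\beta_*$ is the exact limit of guaranteed convergence. The planar, Morris--Lecar-like behavior of the original model depends on its having only two latencies: in tuned balanced networks of large degree, three allow chaos, and finitely many allow any Lotka--Volterra interaction between weak rhythms. It remains open which latency distributions admit a \emph{stable} periodic orbit.

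\begin{thebibliography}{99}
\bibitem{WC} H. R. Wilson and J. D. Cowan, Biophys. J. \textbf{12}, 1 (1972).
\bibitem{BW} N. Brunel and X.-J. Wang, J. Neurophysiol. \textbf{90}, 415 (2003).
\bibitem{LLG} K.-E. Lee, M. A. Lopes, and A. V. Goltsev, \emph{Noise-induced phase transitions in neuronal networks}, arXiv:1304.3237.
\bibitem{LLMG} K.-E. Lee, M. A. Lopes, J. F. F. Mendes, and A. V. Goltsev, Phys. Rev. E \textbf{89}, 012701 (2014).
\bibitem{LB} E. Ledoux and N. Brunel, Front. Comput. Neurosci. \textbf{5}, 25 (2011).
\bibitem{BL} J. Bernat and J. Llibre, Dynam. Contin. Discrete Impuls. Systems \textbf{2}, 337 (1996).
\bibitem{FT} M. Forti and A. Tesi, IEEE Trans. Circuits Syst. I \textbf{42}, 354 (1995).
\bibitem{GSC} \emph{Global stability certificates for asymmetric firing-rate networks}, arXiv:2612.15707.
\bibitem{ZF} G. Zames and P. L. Falb, SIAM J. Control \textbf{6}, 89 (1968).
\bibitem{Loewner} C. Loewner, Ann. of Math. \textbf{49}, 316 (1948).
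\bibitem{AT} P. Albers and S. Tabachnikov, \emph{Loewner's ``forgotten'' theorem}, arXiv:2109.03051.
\bibitem{Angeli} D. Angeli, IEEE Trans. Automat. Control \textbf{51}, 1130 (2006).
\bibitem{FM} T. Faria and L. T. Magalh\~aes, Proc. Roy. Soc. Edinburgh A \textbf{125}, 759 (1995).
\bibitem{CL} Y. Choi and V. G. LeBlanc, J. Differential Equations \textbf{227}, 166 (2006).
\bibitem{FG} B. Fiedler and T. Gedeon, SIAM J. Math. Anal. \textbf{30}, 469 (1999).
\bibitem{Kuz} Yu. A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory}, 3rd ed. (Springer, New York, 2004).
\bibitem{Fen} N. Fenichel, Indiana Univ. Math. J. \textbf{21}, 193 (1971).
\bibitem{IR} S. Ib\'a\~nez and J. A. Rodr\'iguez, J. Differential Equations \textbf{208}, 147 (2005).
\bibitem{BIR} P. G. Barrientos, S. Ib\'a\~nez, and J. A. Rodr\'iguez, J. Dynam. Differential Equations \textbf{23}, 999 (2011), Theorem A; arXiv:1507.06249.
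\bibitem{Shil} L. P. Shilnikov, Sov. Math. Dokl. \textbf{6}, 163 (1965).
\end{thebibliography}

\end{document}
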